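# On the Existence of Probabilistically Robust Bayes Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistically robust learning counts a point as an error when a random perturbation of it is misclassified with probability greater than $p$. It has been open whether this risk, or its modification by Bungert et al., always has a minimizer among measurable classifiers. We show that neither does, even for uniform noise on a Euclidean ball and smooth, compactly supported class densities. The failure occurs in the plane for the original risk and in every dimension $d\ge2$ for the modified risk. In contrast, both risks have minimizers for every data distribution when the noise is uniform and either $d=1$ or $p$ is below an explicit threshold. For Gaussian noise and bounded data, the original risk always has a minimizer.

## 1. Introduction

Adversarial training penalizes a classifier whenever a single small perturbation of a data point is misclassified. Robey et al. [13] proposed a milder requirement: the perturbation is random, and a penalty is paid only when the probability of an error exceeds a tolerance $p$. Bungert et al. [3] observed that this risk can overlook misclassified data points, and introduced a modified risk that penalizes them as well.

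For the worst-case risk, an optimal classifier always exists [1, 4]. The corresponding question for the two probabilistic risks has remained open; see [12, Remark 3]. The existence theorem for hard classifiers in [3] replaces the threshold at $p$ by a concave function, and the convergence theory of [12] applies to minimizers provided that they exist.

In this paper we answer the question negatively for both risks. The infimum can always be matched by a *soft* classifier, which assigns labels at random. We exhibit smooth distributions for which every soft minimizer must randomize on a spherical shell. Deterministic classifiers approach the optimal risk by oscillating on this shell, but never attain it. We then identify three settings in which the randomization can be removed. One of them shows that randomized smoothing [5] has a base classifier of maximal certified accuracy.

## 2. Background

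### 2.1. Probabilistically robust risks

The finite Borel measures $\mathbb P_0,\mathbb P_1$ on $\mathbb R^d$ describe the data with labels $0$ and $1$, and $\mathbb P=\mathbb P_0+\mathbb P_1$. Multiplying both by a constant does not affect minimizers, so we do not normalize $\mathbb P$. We write $\mu$ for Lebesgue measure and $B_r$ for the open Euclidean ball of radius $r$ about the origin. A classifier is the Borel set $A$ of points labeled $1$.

The noise has a probability density $\nu$, which defines the operator
$$Tu(x)=\int u(x+h)\,\nu(h)\,dh .$$
Throughout, $0<p<1/2$. The *original risk* [13] and the *modified risk* [3] are
$$R(A)=\mathbb P_0(T\mathbf 1_A>p)+\mathbb P_1(T\mathbf 1_A<1-p),$$
$$R^+(A)=\mathbb P_0\big(A\cup\{T\mathbf 1_A>p\}\big)+\mathbb P_1\big(A^C\cup\{T\mathbf 1_A<1-p\}\big).$$
A *minimizer* always means a minimizer over Borel sets. *Uniform noise* is the uniform density on $B_\epsilon$. The value of $\epsilon$ is immaterial by scaling, and we take $\epsilon=1$ unless stated otherwise.

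### 2.2. Soft classifiers

A *soft classifier* is a Borel function $u:\mathbb R^d\to[0,1]$. The risks extend to soft classifiers by
$$R(u)=\mathbb P_0(Tu>p)+\mathbb P_1(Tu<1-p),$$
$$R^+(u)=R(u)+\int_{\{Tu\le p\}}u\,d\mathbb P_0+\int_{\{Tu\ge1-p\}}(1-u)\,d\mathbb P_1 .$$
Soft classifiers form a compact metrizable set in the weak-$*$ topology of $L^\infty(\mu+\mathbb P)$. The functions $Tu$ are equicontinuous, because translation is continuous in $L^1$. Hence $u_n\to u$ implies $Tu_n\to Tu$ locally uniformly. The next two facts follow from these observations; see Appendix A for proofs.

**Lemma 2.1.** *Both $R$ and $R^+$ attain their minimum over soft classifiers.*

**Lemma 2.2.** *Every soft classifier $u$ is a weak-$*$ limit in $L^\infty(\mu)$ of indicator functions. If in addition $\mathbb P\ll\mu$, $Tu<p$ $\mathbb P_0$-a.e., and $Tu\ge1-p$ $\mathbb P_1$-a.e., then*
$$\inf_A R(A)=0\qquad\text{and}\qquad\inf_A R^+(A)\le\int u\,d\mathbb P_0+\int(1-u)\,d\mathbb P_1 .$$

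## 3. Main results

### Definitions

We compare classifiers through the points at which they are robust, as is done for the worst-case risk in [7].

**Definition 3.1.** The *cores* of a soft classifier $u$ are the disjoint closed sets
$$K_0(u)=\{Tu\le p\},\qquad K_1(u)=\{Tu\ge1-p\}.$$
A soft classifier $v$ *dominates* $u$ if $K_i(v)\supset K_i(u)$ for $i=0,1$. The set of all such $v$ is denoted $\mathcal F(u)$.

The set $\mathcal F(u)$ is convex and compact, and $R(v)\le R(u)$ for every $v\in\mathcal F(u)$. Thus $R$ has a minimizer whenever a soft minimizer is dominated by an indicator function.

### Theorem statements

Let $Q(t)=\int_{\{h_1>t\}}\nu(h)\,dh$. For uniform noise, $\lambda_d=2Q(1/2)$ is the fraction of a unit ball covered by a second unit ball whose center is at distance one. This intersection lies in a half-ball and in a ball of radius $\sqrt3/2$. Therefore $\lambda_d<1/2$ and $\lambda_d\le(3/4)^{d/2}$ for all $d\ge2$.

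**Theorem 3.2.** *Let the noise be uniform, $d\ge2$, and $\lambda_d<p<1/2$. There are $\mathbb P_0,\mathbb P_1$ with smooth, compactly supported densities for which $R^+$ has no minimizer.*

In particular, for each fixed $p$, the modified problem can fail to have a solution once $d>7\ln(1/p)$. The original risk can fail to have a minimizer even when the classes are separated.

**Theorem 3.3.** *Let the noise be uniform and $d=2$. For every $p<1/2$ sufficiently close to $1/2$, there are $\mathbb P_0,\mathbb P_1$ with smooth densities and disjoint compact supports such that $\inf_AR(A)=0$, but $R(A)>0$ for every Borel set $A$.*

Neither phenomenon occurs on the line.

**Theorem 3.4.** *Let the noise be uniform and $d=1$. Then $R$ and $R^+$ have minimizers for all $p$, $\mathbb P_0$, and $\mathbb P_1$.*

Thus, for uniform noise, $R^+$ has a minimizer for all $p$ and all distributions if and only if $d=1$. Example 4.1 shows that Theorem 3.4 requires the noise to be uniform. In any dimension, existence is restored by a small enough tolerance.

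**Theorem 3.5.** *Let $\nu(h)$ be a non-increasing function of $|h|$ that vanishes for $|h|>1$. If $p<Q(1/\sqrt2)$, then $R$ and $R^+$ have a common minimizer for all $\mathbb P_0,\mathbb P_1$.*

For uniform noise in the plane, this covers $p<\frac14-\frac1{2\pi}\approx0.091$, while Theorem 3.2 covers $p>\lambda_2\approx0.391$. Gaussian noise requires no restriction on $p$.

**Theorem 3.6.** *If $\nu$ is the density of $N(0,\sigma^2I)$ and $\mathbb P$ has compact support, then $R$ has a minimizer.*

If $p$ is the probability that a standard normal variable exceeds $r/\sigma$, then $1-R(A)$ is the accuracy at radius $r$ certified by [5] for the smoothing of $A$. Theorem 3.6 says that some deterministic base classifier maximizes it.

We do not determine the exact range of $p$ in which minimizers always exist for uniform noise. In particular, for the original risk with $d\ge3$, the range $p\ge Q(1/\sqrt2)$ remains open.

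### Paper outline

Section 4 gives an elementary counterexample and describes the shell used in the main ones. Section 5 proves Theorems 3.2 and 3.3, and Section 6 proves Theorems 3.4–3.6. Section 7 discusses related works. Technical proofs and calculations are in the appendices.

## 4. Examples

Our counterexamples repeatedly use the following observation. Suppose that $u=1$ on $\{\varphi>0\}$ and $u=0$ on $\{\varphi<0\}$. Then $\varphi\,(v-u)\le0$ for every soft classifier $v$, and so
$$\int\varphi\,(v-u)\ge0\quad\Longrightarrow\quad v=u\ \text{ a.e. on }\{\varphi\neq0\}.\tag{4.1}$$

### 4.1. An elementary example

**Example 4.1** (Non-uniform noise on the line). Let $p<1/3$, $\kappa=\frac p{1-2p}\in(0,1)$, and $c=\frac{1-2p}{2(1-p)}$. Let $\nu=\kappa c$ on $\{|h|<1\}$ and $\nu=c$ on $\{1\le|h|\le2\}$. Fix $0<\delta<p/2$. Let $\mathbb P_0$ be an atom at $0$, and let $\mathbb P_1$ consist of atoms at the rational points of $\{2-\delta\le|x|\le2+\delta\}$. We claim that neither risk has a minimizer.

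Define an even function $u$ by $u=\kappa$ on $[0,\delta)$, $u=0$ on $[1-\delta,2)$, and $u=1$ on $[2,\infty)$. On $[\delta,1-\delta)$, let $u$ be the constant in $(0,1)$ for which $\int_0^1u=1-p$. Then $Tu(0)=2\kappa c(1-p)=p$, and for $|t|\le\delta$,
$$Tu(\pm(2+t))=c(1-p-\kappa t)+\kappa c(1+t)+c=1-p .$$
The noise densities centered at finitely many atoms are constant on the intervals of a finite partition of $[-5,5]$. Choose a set with the same mass as $u$ on each interval, and give the atoms their correct labels. This set makes no error on the chosen atoms, so both risks have infimum zero.

Now suppose $R(A)=0$. By continuity, $T\mathbf 1_A(\pm2+t)\ge1-p$ for all $|t|\le\delta$. Hence $\int\varphi_t(\mathbf 1_A-u)\ge0$ for
$$\varphi_t(z)=\kappa\,\nu(z-2-t)+\kappa\,\nu(z+2-t)-\nu(z).$$
Up to finitely many points, $\varphi_t$ vanishes on $(-1,1)\cap(t-1,t+1)$, is negative on the rest of $(-2,2)$, and is positive on the rest of $(t-4,t+4)$. By (4.1), $\mathbf 1_A=u$ a.e. on $\{1-\delta<|z|<4+\delta\}$, and each of the constraints used is an equality. Therefore
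$$0=T(\mathbf 1_A-u)(2+t)=c\int_t^{1-\delta}(\mathbf 1_A-u)\,dz\qquad(|t|\le\delta).$$
Differentiating gives $\mathbf 1_A=\kappa$ a.e. on $(-\delta,\delta)$, which is impossible. Since $R^+\ge R$, the claim follows.

As $p\uparrow1/3$, this noise density converges uniformly to the uniform one.

### 4.2. A shell on which labels must be random

For uniform noise in dimension $d\ge2$, curvature produces the fractional value. Set
$$b=(1-p)^{1/d},\qquad s=1-b,\qquad a=1+s.\tag{4.2}$$
When $|x|\le s$, the unit ball about $x$ contains $B_b$, so $T\mathbf 1_{B_b}(x)=1-p$. As $|x|$ passes $s$, this ball starts to lose a cap of $B_b$ and to gain a cap outside $B_a$. To leading order, the ratio of their volumes is $(b/a)^{(d-1)/2}<1$. Keeping the average constant therefore requires a fractional label just outside $B_a$.

**Proposition 4.2.** *Let the noise be uniform and $d\ge2$. For every sufficiently small $\delta>0$ the following hold.*

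1. *There is a radial function $u_\delta:B_{a+\delta}\to[0,1]$, equal to $\mathbf 1_{B_b}$ on $B_a$, such that every soft classifier $u$ extending it satisfies $Tu(x)=1-p$ for $|x|\le s+\delta$.*
2. *No set $A$ with $\mathbf 1_A=\mathbf 1_{B_b}$ a.e. on $B_a$ satisfies $T\mathbf 1_A(x)=1-p$ for all $s\le|x|\le s+\delta$.*

See Appendix B for a proof. It remains to find distributions under which every minimizer would be a set excluded by the second item.

## 5. Non-existence for uniform noise

### 5.1. The modified risk—Proof of Theorem 3.2

The modified risk charges $\mathbb P_0(A)$, and we choose $\mathbb P_0$ so that this charge determines $A$ on $B_a$.

*Proof of Theorem 3.2.* Let $u$ be $u_\delta$ extended by zero. If $|x|\ge b$, then $B_b$ lies in the unit ball centered at $-sx/|x|$, and this center is at distance at least one from $x$. Hence $Tu(x)\le\lambda_d+O(\delta)$. Fix $\delta$ so small that this bound is less than $p$ and $s+\delta<b$. By continuity there is $b'\in(s+\delta,b)$ with $Tu<p$ on $\{|x|\ge b'\}$.

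Let $q_1\ge0$ be smooth and positive exactly on $B_{s+\delta}$. Then $Tq_1$ is smooth and positive exactly on $B_{a+\delta}$. Choose a smooth radial function $\chi\ge0$ with
$$\chi=0\text{ on }B_{b'},\qquad\chi<1\text{ on }B_b,\qquad\chi>1\text{ on }\{b<|z|<a\},\qquad\chi=1\text{ off }B_a .$$
Let $\mathbb P_1$ have density $q_1$, and let $\mathbb P_0$ have density $\chi\,Tq_1$. Since $u=1$ on $B_{s+\delta}$, Lemma 2.2 gives $\inf_AR^+(A)\le\int u\,d\mathbb P_0$.

For $t\in[0,1]$ we have $\mathbf 1_{t<1-p}\ge1-p-t$, with equality only at $t=1-p$. Also, $Tu=1-p$ on $B_{s+\delta}$ and $T$ is symmetric. Consequently, every set $A$ satisfies
$$
\begin{aligned}
R^+(A)&\ge\mathbb P_0(A)+\mathbb P_1(T\mathbf 1_A<1-p)\\
&\ge\mathbb P_0(A)+\int T(u-\mathbf 1_A)\,q_1\,d\mu\\
&=\int u\,d\mathbb P_0+\int(\mathbf 1_A-u)(\chi-1)\,Tq_1\,d\mu\ \ge\ \int u\,d\mathbb P_0 .
\end{aligned}
$$
A minimizer would achieve equality throughout. Equality in the second line forces $T\mathbf 1_A=1-p$ on the closure of $B_{s+\delta}$. Equality in the last step forces $\mathbf 1_A=\mathbf 1_{B_b}$ a.e. on $B_a$. This contradicts Proposition 4.2. ∎

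### 5.2. The original risk—Proof of Theorem 3.3

The original risk depends on $A$ only through $T\mathbf 1_A$, so the labels on $B_a$ must be forced indirectly. We use three pairs of circles, which determine the classifier successively from the outside in.

In this subsection $d=2$, and radial functions are written as functions of the radius. Consider the unit disc centered at distance $r$ from the origin. Let $M(r,\rho)$ be the fraction of it lying in $B_\rho$, and let $2\psi(r,\rho)$ be the angle of the arc it cuts from $\partial B_\rho$. For radial $v$,
$$Tv(r)=\frac2\pi\int_0^\infty\psi(r,\rho)\,v(\rho)\,\rho\,d\rho.\tag{5.1}$$
When the two circles cross,
$$\cos\psi=\frac{\rho^2+r^2-1}{2\rho r},\qquad \pi M=\vartheta+\rho^2\psi-r\sin\vartheta,\qquad\partial_rM=-\frac2\pi\sin\vartheta,\tag{5.2}$$
where $\vartheta(r,\rho)=\arccos\frac{r^2+1-\rho^2}{2r}$. Otherwise $\partial_rM=0$ for $r>0$.

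**Lemma 5.1.** *Let $1<r<r'$ and $r'-1<y<r+1$. Choose $w>0$ so that $g=w\psi(r',\cdot)-\psi(r,\cdot)$ vanishes at $y$. Then $g<0$ on $(r-1,y)$, $g>0$ on $(y,r'+1)$, $g=0$ elsewhere, and $g'(y)>0$.*

The next lemma provides the soft classifier and the six circles. Write $a'=a+\delta$.

**Lemma 5.2.** *Let $p<1/2$ be sufficiently close to $1/2$. There are radii $11/4<z_1<z_2$ with the following property. For every sufficiently small $\delta$, let $u$ be the radial extension of $u_\delta$ given by*
$$u=1\text{ on }[a',2)\cup[\tfrac{11}4,z_1)\cup[z_2,\infty),\qquad u=0\text{ on }[2,\tfrac{11}4)\cup[z_1,z_2).$$
*Then there are boundary points $r_1,r_3,r_5$ of $\{Tu<p\}$ and $r_2,r_4,r_6$ of $\{Tu>1-p\}$ with*
$$\sqrt2\le r_1\le1.7,\qquad2\le r_2\le2.25,\qquad 3=r_3<r_4<3.25,\qquad z_1+1=r_5<r_6<7,$$
*and $r_6-1<z_2<r_5+1$.*

See Appendix C for proofs of both lemmas.

*Proof of Theorem 3.3.* Fix $p>0.49$ as in Lemma 5.2. Then $b>0.707$, and $a'\in[1.28,1.3]$ for small $\delta$. Further smallness conditions on $\delta$ appear in Step 3.

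**Step 1: The distribution.** Let $\mathbb P_0$ and $\mathbb P_1$ have smooth densities that are positive exactly on the open sets
$$U_0=\{Tu<p\}\cap B_{10},\qquad U_1=\big(\{Tu>1-p\}\cap B_{10}\big)\cup B_{s+\delta}.$$
Their closures lie in the two cores of $u$ and are therefore disjoint. Lemma 2.2 gives $\inf_AR(A)=0$.

Suppose that $R(A)=0$. By continuity, $T\mathbf 1_A\le p$ on $\overline{U_0}$ and $T\mathbf 1_A\ge1-p$ on $\overline{U_1}$. Let $v$ be the average of $\mathbf 1_A$ over rotations, so that $Tv$ is the rotational average of $T\mathbf 1_A$. Then
$$T(v-u)\le0\ \text{ at }r_1,r_3,r_5,\qquad T(v-u)\ge0\ \text{ at }r_2,r_4,r_6\text{ and on }[0,s+\delta].\tag{5.3}$$

**Step 2: The outer rings.** Take $g$ from Lemma 5.1 with $(r,r',y)=(r_5,r_6,z_2)$. By (5.1) and (5.3), $\int g\,(v-u)\,\rho\,d\rho\ge0$. Thus (4.1) gives $v=u$ a.e. on $(z_1,r_6+1)$.

Next take $g$ with $(r,r',y)=(3,r_4,11/4)$. The same integral is non-negative, and its integrand now vanishes beyond $z_1$. Applying (4.1) on $(2,z_1)$, we obtain
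$$v=u\quad\text{a.e. on }(2,r_6+1).\tag{5.4}$$

**Step 3: A test function that vanishes on the shell.** Now take $g$ with $(r,r',y)=(r_1,r_2,a')$, and let $w$ be its weight. These parameters depend on $\delta$, but stay in the compact set $[\sqrt2,1.7]\times[2,2.25]\times[1.28,1.3]$. All constants below are uniform over this set.

For $0\le\tau\le t\le0.01$, formula (5.2) gives
$$\sin^2\frac{\psi(a'-1-\tau,\,a'-t)}2=\frac{(t-\tau)(2-t+\tau)}{4(a'-t)(a'-1-\tau)} .$$
This angle therefore equals $(t-\tau)^{1/2}k(t,\tau)$ with $k$ smooth and positive. The angle is zero when $\tau>t$. Furthermore, $-g(a'-t)=t\,h(t)$ with $h$ smooth and $h(0)=g'(a')>0$. Lemma B.1, with $\alpha=1/2$ and $\gamma=-1/2$, provides a constant $\delta_0\in(0,0.01]$ and a function $f$ with $0<f(\tau)\le C\tau^{-1/2}$ on $(0,\delta_0]$ such that
$$\int_0^{\delta_0}f(\tau)\,\psi(a'-1-\tau,\rho)\,d\tau=-g(\rho)\qquad(a'-\delta_0\le\rho\le a').\tag{5.5}$$
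Assume $\delta<\delta_0$, and truncate this integral:
$$\Lambda(\rho)=\int_0^\delta f(\tau)\,\psi(s+\delta-\tau,\rho)\,d\tau .$$
Then $0\le\Lambda\le C'\sqrt\delta$. The function $\Lambda$ is non-increasing, because $\psi(r,\cdot)$ is non-increasing when $r<1$. We determine the behavior of $\Lambda+g$ on five intervals.

- On $(a',2)$, we have $\Lambda=0$ and $g>0$.
- On $[a,a']$, the truncation removes nothing from (5.5), so $\Lambda+g=0$.
- On $[a'-\delta_0,a)$, the truncation removes a positive amount, so $\Lambda+g<0$.
- On $[1,a'-\delta_0]$, the function $g$ is below a negative constant, so $\Lambda+g<0$ for small $\delta$.
- On $[0,1)$, we have $g=-\psi(r_1,\cdot)$ because $r_2\ge2$. By (5.2) and $r_1\ge\sqrt2$, the function $\Lambda+g$ is non-increasing here, and strictly decreasing on $[0.7,1)$. Since $\psi(r_1,b)$ is bounded away from zero, $(\Lambda+g)(b)<0$ for small $\delta$.

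Note that $\psi(0,\cdot)=\pi\mathbf 1_{[0,1)}$. Choose $w_0>0$ so that
$$\varphi=w_0\,\psi(0,\cdot)+\Lambda+g$$
vanishes at $b$. Then $\varphi$ is positive on $[0,b)$, negative on $(b,a)$, zero on $[a,a']$, and positive on $(a',2)$.

**Step 4: The contradiction.** Write $e=T(v-u)$. By (5.1),
$$\frac2\pi\int\varphi\,(v-u)\,\rho\,d\rho=w_0\,e(0)+\int_0^\delta f(\tau)\,e(s+\delta-\tau)\,d\tau+w\,e(r_2)-e(r_1).$$
Each of the four terms on the right is non-negative by (5.3). The integrand on the left vanishes for $\rho>2$ by (5.4), and is non-positive for $\rho<2$. Hence both sides are zero.

It follows that $v=\mathbf 1_{B_b}$ a.e. on $B_a$, and so $\mathbf 1_A=\mathbf 1_{B_b}$ a.e. on $B_a$. It also follows that $Tv=1-p$ on $[s,s+\delta]$. On each circle with radius in this interval, the continuous function $T\mathbf 1_A$ is at least $1-p$ and has average $1-p$. Thus it equals $1-p$ there, contradicting Proposition 4.2. ∎

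## 6. Existence

### 6.1. Uniform noise in one dimension—Proof of Theorem 3.4

Rescale so that $2\epsilon=1$. Where $Tv$ is constant, $v$ takes equal values at the two ends of the noise window. This allows us to perturb $v$ simultaneously along a chain of translates.

**Lemma 6.1.** *For uniform noise on $\mathbb R$, every extreme point of $\mathcal F(u)$ is an indicator function $(\mu+\mathbb P)$-a.e.*

*Proof.* Let $v\in\mathcal F(u)$, and suppose that $D=\{\eta<v<1-\eta\}$ has positive $(\mu+\mathbb P)$-measure for some $\eta>0$. If $\mu(D)=0$, then $v\pm\eta\mathbf 1_D\in\mathcal F(u)$, so $v$ is not extreme. Assume that $\mu(D)>0$.

Let $G(x)=\int_x^{x+1}v=Tv(x+\frac12)$, and call $x$ *tight* if $G(x)\in\{p,1-p\}$. The derivative of a Lipschitz function vanishes a.e. on each level set. Hence $v(x+1)=v(x)$ for almost every tight $x$.

Let $J(x)$ be the largest interval of integers containing $0$ such that $x+j$ is tight whenever $j,j+1\in J(x)$. There are countably many intervals of integers. We can therefore find an interval $J$ and a Borel set $E\subset D$ with $\mu(E)>0$ such that
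$$J(x)=J\quad\text{and}\quad v(x+j)=v(x)\qquad(x\in E,\ j\in J).$$
Call $j$ an *end* if exactly one of $j,j+1$ belongs to $J$. There are at most two ends. Let $x_0\in E$ be a density point of $E$. By maximality of $J$, the point $x_0+j$ is not tight for any end $j$. Thus there is an open interval $I\ni x_0$ with $|I|<1$ such that $G$ stays at distance more than $|I|$ from $\{p,1-p\}$ on $I+j$, for each end $j$.

Let $w_0$ equal $\eta$ on half of $E\cap I$, $-\eta$ on the other half, and $0$ elsewhere. Its primitive $W(x)=\int_{-\infty}^xw_0$ vanishes off $I$ and satisfies $|W|\le|I|$. Set $w=\sum_{j\in J}w_0(\cdot-j)$. Then $v\pm w$ are soft classifiers. For $x\in[\inf I,\inf I+1)$ and $j\in\mathbb Z$,
$$\int_{x+j}^{x+j+1}w=\big(\mathbf 1_J(j+1)-\mathbf 1_J(j)\big)W(x).$$
So the perturbation changes $G$ only on the intervals $I+j$ with $j$ an end, and there by at most $|I|$. Consequently $v\pm w$ have the same cores as $v$, and $v$ is not extreme. ∎

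*Proof of Theorem 3.4.* If $u$ is a soft minimizer of $R$, then $\mathcal F(u)$ has an extreme point by the Krein–Milman theorem. By Lemma 6.1, this point is the indicator of a minimizer.

Next let $u$ be a soft minimizer of $R^+$, and define
$$\ell(v)=R(u)+\int_{K_0(u)}v\,d\mathbb P_0+\int_{K_1(u)}(1-v)\,d\mathbb P_1 .$$
Then $\ell(u)=R^+(u)$, and $R^+\le\ell$ on $\mathcal F(u)$ because the loss at each point is at most one. The continuous affine function $\ell$ attains its minimum over $\mathcal F(u)$ at an extreme point $\mathbf 1_A$. Therefore $R^+(A)\le\ell(\mathbf 1_A)\le R^+(u)$. ∎

### 6.2. Small tolerance—Proof of Theorem 3.5

A small tolerance keeps the two cores far apart. Near each point, labels can then be rearranged in a way that helps every point of both cores.

*Proof of Theorem 3.5.* Let $u$ be a soft minimizer of $R$ with cores $K_0,K_1$, and write $\nu_x=\nu(\cdot-x)$. For $x\in K_0$ and $y\in K_1$,
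$$1-2p\le Tu(y)-Tu(x)\le\int(\nu_y-\nu_x)_+=1-2Q(|x-y|/2).$$
Since $p<Q(1/\sqrt2)$, it follows that $|x-y|>\sqrt2$.

We claim that every point $z$ is the center of an open ball $V$ on which one of the following holds:

1. $\nu_x=0$ for all $x\in K_0$.
2. $\nu_y=0$ for all $y\in K_1$.
3. There is a unit vector $e$ along which $\nu_x$ is non-increasing for all $x\in K_0$ and $\nu_y$ is non-decreasing for all $y\in K_1$.

Consider the compact sets $S_0=(z-K_0)\cap\overline{B_1}$ and $S_1=(K_1-z)\cap\overline{B_1}$. If either is empty, then item 1 or item 2 holds on a small ball. Otherwise, for $\xi_i\in S_i$,
$$2\langle\xi_0,\xi_1\rangle=|\xi_0+\xi_1|^2-|\xi_0|^2-|\xi_1|^2>0 .$$
This inequality extends to the convex hulls of $S_0$ and $S_1$, so the convex hull of $S_0\cup S_1$ does not contain the origin. Hence some unit vector $e$ has positive inner product with all of $S_0\cup S_1$.

By compactness, there is $r>0$ such that $\langle e,y-z'\rangle>0$ and $\langle e,x-z'\rangle<0$ whenever $|z'-z|<r$ and $x\in K_0$, $y\in K_1$ are within $1+r$ of $z$. The densities with more distant centers vanish on $z+B_r$. This proves item 3.

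Partition $\mathbb R^d$ into countably many Borel sets $C$, each contained in such a ball. Let $A\cap C=C$ in the first case and $A\cap C=\emptyset$ in the second. In the third case, let
$$A\cap C=\Big\{z\in C:\int_0^\infty\mathbf 1_C(z+te)\,dt<\int_{\mathbb R}(u\mathbf 1_C)(z+te)\,dt\Big\}.$$
On each line parallel to $e$, the function $(\mathbf 1_A-u)\mathbf 1_C$ has integral zero. It is non-positive before some point and non-negative after it. Its integral against a non-decreasing function is therefore non-negative.

In all three cases, $\int_C(\mathbf 1_A-u)\nu_y\ge0$ for $y\in K_1$ and $\int_C(\mathbf 1_A-u)\nu_x\le0$ for $x\in K_0$. Summing over $C$ shows that $\mathbf 1_A$ dominates $u$.

Finally, let $A'=(A\setminus K_0)\cup K_1$. Noise centered in one core never reaches the other, so $\mathbf 1_{A'}$ also dominates $u$. It labels both cores correctly, and thus
$$R(A')\le R^+(A')\le R(u)\le\inf_AR(A)\le\inf_AR^+(A).\qquad∎$$

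### 6.3. Gaussian noise—Proof of Theorem 3.6

*Proof of Theorem 3.6.* Let $u$ be a soft minimizer of $R$, and consider the disjoint compact sets $K_i=K_i(u)\cap\operatorname{supp}\mathbb P$. For a soft classifier $v$, define a continuous function $m_v$ on $K_0\cup K_1$ by $m_v=p-Tv$ on $K_0$ and $m_v=Tv-(1-p)$ on $K_1$. Then $m_u\ge0$, and any set $A$ with $m_{\mathbf 1_A}\ge0$ is a minimizer.

If some $m_v$ is strictly positive everywhere, then Lemma 2.2 and locally uniform convergence produce such a set. Otherwise the convex set of all $m_v$ is disjoint from the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems then give finite positive measures $\pi_i$ on $K_i$, not both zero, such that $\int m_v\,d(\pi_0+\pi_1)\le0$ for all $v$. Since $m_u\ge0$, the classifier $u$ maximizes
$$v\mapsto\int v\,\varphi\,d\mu,\qquad\varphi=\nu*(\pi_1-\pi_0).$$
The measure $\pi_1-\pi_0$ is nonzero and the Fourier transform of $\nu$ has no zeros, so $\varphi\not\equiv0$. As $\varphi$ is real analytic, its zero set is Lebesgue null. Hence $u=\mathbf 1_{\{\varphi>0\}}$ $\mu$-a.e., and $\{\varphi>0\}$ is a minimizer. ∎

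## 7. Related works

The closest work is [3], which introduces $R^+$, studies relaxations to soft classifiers, and proves existence of hard minimizers when $\mathbf 1_{t>p}$ is replaced by a concave non-decreasing function. Lemma 2.1 is a routine compactness argument of that kind. Morris and Murray [12] prove that minimizers of $R^+$, when they exist, converge to the Bayes classifier as $\epsilon\to0$. All of our counterexamples satisfy their Assumption 1 on the noise.

For the worst-case risk, existence is proved in [1, 4]. Frank [7] characterizes equivalent adversarial Bayes classifiers through the points that can be successfully attacked, and selects regular representatives by changing labels where this does not affect the risk. Definition 3.1 and Section 6 apply this technique to soft classifiers.

Removing randomization under finitely many integral constraints is classical [6]. The extreme point method is due to Lindenstrauss [11], and [8] treats constraints given by finitely many marginals. Our problem has a constraint at every point of the cores. Observation (4.1) is the Neyman–Pearson argument, and Lemma 5.1 is a total positivity property in the sense of [10]. The uniqueness argument for Proposition 4.2 is a local form of John's theorem on spherical means of fixed radius [9], and Lemma B.1 is the standard reduction for Abel integral equations.

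## 8. Conclusion

Neither probabilistically robust risk has a Bayes classifier in general, even for uniform noise and smooth data. Minimizers do exist for uniform noise on the line, for small tolerances, and for the original risk with Gaussian noise and bounded data. Finding the exact range of tolerances for which they exist in each dimension, and treating balls of other norms, are natural next questions.

## Appendix A. Deferred proofs from Section 2

*Proof of Lemma 2.1.* By compactness it suffices to prove lower semicontinuity. Let $u_n\to u$. If $Tu(x)>p$, then $Tu_n(x)>p$ for large $n$, and similarly for the other class. Fatou's lemma gives the claim for $R$.

The $\mathbb P_0$ part of $R^+(u_n)$ equals $\mathbb P_0(\mathbb R^d)-\int(1-u_n)\mathbf 1_{\{Tu_n\le p\}}\,d\mathbb P_0$, and
$$(1-u_n)\mathbf 1_{\{Tu_n\le p\}}\le(1-u_n)\mathbf 1_{\{Tu\le p\}}+\mathbf 1_{\{Tu_n\le p<Tu\}} .$$
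The integral of the first term on the right converges to $\int(1-u)\mathbf 1_{\{Tu\le p\}}\,d\mathbb P_0$. The integral of the second tends to zero by dominated convergence. The $\mathbb P_1$ part is symmetric. ∎

*Proof of Lemma 2.2.* Choose $A_n$ with $\mu(A_n\cap C)=\int_Cu\,d\mu$ for every dyadic cube $C$ of side $2^{-n}$. Dyadic step functions are dense in $L^1(\mu)$, so $\mathbf 1_{A_n}\to u$.

Now apply this construction to $u_t=(1-t)u+t$ with $0<t<1$. Since $Tu_t>1-p$ $\mathbb P_1$-a.e.,
$$\limsup_nR(A_n)\le\mathbb P_0(Tu_t\ge p).$$
The right side tends to $\mathbb P_0(Tu\ge p)=0$ as $t\downarrow0$. The bound for $R^+$ follows from $R^+(A_n)\le R(A_n)+\mathbb P_0(A_n)+\mathbb P_1(A_n^C)$ by letting $n\to\infty$ and then $t\downarrow0$. ∎

## Appendix B. Deferred proofs from Section 4—Proof of Proposition 4.2

Below, $\mathrm B$ denotes the beta function.

**Lemma B.1.** *Let $\alpha>0$ and $\gamma>-1$. Let $k$ be smooth on $[0,\delta_1]^2$ with $k(t,t)>0$, and set*
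$$Vf(t)=\int_0^t(t-\tau)^\alpha k(t,\tau)f(\tau)\,d\tau .$$
*Then $V$ is injective on $L^1[0,\delta_1]$. For $h$ smooth on $[0,\delta_1]$, the equation $Vf(t)=t^{\alpha+\gamma+1}h(t)$ has a solution*
$$f(\tau)=\tau^\gamma\Big(\frac{h(0)}{k(0,0)\,\mathrm B(\alpha+1,\gamma+1)}+O(\tau)\Big).$$
*The implied constant depends only on $\alpha,\gamma,\delta_1$, a positive lower bound for $k(t,t)$, and bounds on finitely many derivatives of $k$ and $h$.*

*Proof.* Let $n=\lfloor\alpha\rfloor+1$ and $\beta=n-\alpha\in(0,1]$. Convolution with $t^{\beta-1}$ is a fractional integral and is injective on $L^1$. It transforms the equation into
$$\int_0^t(t-\tau)^nk_1(t,\tau)f(\tau)\,d\tau=t^{n+\gamma+1}h_1(t),$$
where
$$k_1(t,\tau)=\int_0^1(1-y)^{\beta-1}y^\alpha\,k(\tau+y(t-\tau),\tau)\,dy,\qquad h_1(t)=\int_0^1(1-y)^{\beta-1}y^{\alpha+\gamma+1}h(yt)\,dy .$$
These functions are smooth, and $k_1(t,t)=\mathrm B(\beta,\alpha+1)k(t,t)>0$. Both sides of the transformed equation vanish at $0$ together with their first $n$ derivatives. Differentiating $n+1$ times therefore gives the equivalent equation
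$$n!\,k_1(t,t)f(t)+\int_0^tk_2(t,\tau)f(\tau)\,d\tau=t^\gamma h_2(t),$$
with $k_2$ and $h_2$ smooth. This Volterra equation of the second kind has a unique solution in $L^1$, given by its Neumann series. Taking $h=0$ proves injectivity. The first term of the series is $t^\gamma$ times a smooth function, and the remaining terms sum to $O(t^{\gamma+1})$ with the stated dependence. Substituting into the original equation identifies the leading coefficient. ∎

*Proof of Proposition 4.2.* Let $\alpha=(d-1)/2$. The Funk–Hecke formula [2] states that, for a spherical harmonic $Y$ of degree $\ell$, a unit vector $\omega$, and $0<y<2$,
$$\int_{\{\theta\in S^{d-1}:\ \langle\theta,\omega\rangle>1-y\}}Y(\theta)\,d\theta=Y(\omega)\,|S^{d-2}|\int_{1-y}^1C_\ell(\xi)(1-\xi^2)^{\alpha-1}d\xi,$$
where $C_\ell$ is a polynomial with $C_\ell(1)=1$ and $C_0=1$. The right side equals $Y(\omega)\,y^\alpha G_\ell(y)$, with
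$$G_\ell(y)=|S^{d-2}|\int_0^1C_\ell(1-y\xi)\,\xi^{\alpha-1}(2-y\xi)^{\alpha-1}d\xi .$$
Each $G_\ell$ is smooth on $(-2,2)$, and $G_\ell(0)=G_0(0)>0$.

Consider a unit ball centered at $r\theta$, where $r=s+t$ and $t\ge0$ is small. For $\rho=a+\tau$ with $\tau\ge0$, this ball contains $\rho\omega$ exactly when
$$\langle\theta,\omega\rangle>1-y,\qquad y=(t-\tau)\frac{1+\rho-r}{2\rho r}.$$
Define
$$k_\ell(t,\tau)=\rho^{2\alpha}\Big(\frac{1+\rho-r}{2\rho r}\Big)^\alpha G_\ell(y).$$
There is $\delta_1>0$, independent of $\ell$, such that $k_\ell$ is smooth on $[0,\delta_1]^2$. Moreover $k_\ell(t,t)>0$ and $k_0(0,0)=(a/s)^\alpha G_0(0)$. A radial function $f(|z|-a)$ supported outside $B_a$ has integral
$$\int_0^t(t-\tau)^\alpha k_0(t,\tau)f(\tau)\,d\tau\tag{B.1}$$
over the ball.

Similarly, for $\rho=b-\tau>0$, the point $\rho\omega$ lies outside the closed ball exactly when
$$\langle\theta,-\omega\rangle>1-\tilde y,\qquad\tilde y=(t-\tau)\frac{1+\rho+r}{2\rho r}.$$
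After decreasing $\delta_1$ if necessary, the part of $B_b$ outside the ball therefore has volume
$$\int_0^t(t-\tau)^\alpha\rho^{2\alpha}\Big(\frac{1+\rho+r}{2\rho r}\Big)^\alpha G_0(\tilde y)\,d\tau=t^{\alpha+1}h(t),\tag{B.2}$$
where $h$ is smooth and $h(0)=(b/s)^\alpha G_0(0)/(\alpha+1)$.

By Lemma B.1 with $\gamma=0$, the quantities (B.1) and (B.2) are equal for a function
$$f(\tau)=(b/a)^\alpha+O(\tau).$$
Since $\alpha>0$, we have $0<f<1$ on $[0,\delta]$ for all small $\delta$. Let $u_\delta=\mathbf 1_{B_b}$ on $B_a$, and $u_\delta(z)=f(|z|-a)$ for $a\le|z|<a+\delta$. Then $Tu=b^d=1-p$ on $\{|x|\le s+\delta\}$ for every extension $u$. This proves item 1.

Suppose that a set $A$ violates item 2, and put $w=\mathbf 1_A-u$. Then $w=0$ a.e. on $B_a$, and $Tw=0$ on $\{s\le|x|\le s+\delta\}$. Integrating $Tw((s+t)\theta)$ against $Y(\theta)$ gives
$$\int_0^t(t-\tau)^\alpha k_\ell(t,\tau)\Big(\int_{S^{d-1}}w((a+\tau)\omega)\,Y(\omega)\,d\omega\Big)d\tau=0\qquad(0\le t\le\delta).$$
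By Lemma B.1, the inner integral vanishes for almost every $\tau\in[0,\delta]$. Letting $Y$ range over a countable basis of spherical harmonics shows that $w=0$ a.e. on the shell. This is impossible, because $0<u<1$ there. ∎

## Appendix C. Deferred proofs from Section 5.2

### C.1. Proof of Lemma 5.1

It suffices to show that $\partial_\rho\partial_r\log\psi>0$ when $r>1$ and $|\rho-r|<1$. Indeed, the ratio $\psi(r',\rho)/\psi(r,\rho)$ then has positive derivative on $(r'-1,r+1)$, and $\psi(r,\cdot)$ is positive exactly on $(r-1,r+1)$.

Put $t=\rho-r$ and $\zeta=\psi/2$. By (5.2), $0<\zeta<\pi/4$ and
$$L:=\log\sin^2\zeta=\log(1-t^2)-\log(4\rho r).$$
Write $\log\zeta=F(L)$. Differentiation gives
$$F'=\frac{\tan\zeta}{2\zeta}>0,\qquad\frac{F''}{F'}=\frac12\Big(\sec^2\zeta-\frac{\tan\zeta}\zeta\Big)\in[0,\tfrac12].$$
With $m=2t/(1-t^2)$, we have $L_\rho=-m-1/\rho$ and $L_r=m-1/r$. Hence
$$L_\rho L_r=-m^2+\frac{mt+1}{\rho r}\ge-m^2,\qquad L_{\rho r}=\frac{2(1+t^2)}{(1-t^2)^2}>m^2 .$$
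Therefore $\partial_\rho\partial_r\log\psi=F'L_{\rho r}+F''L_\rho L_r\ge F'(L_{\rho r}-m^2)>0$. ∎

### C.2. Proof of Lemma 5.2

The numerical values below are evaluations of the closed formula (5.2), each accurate to within $2\cdot10^{-4}$.

**The radii $z_1,z_2$.** Let $z_*=\sqrt{199}/4>3.5$, so that $\vartheta(3,z_*)=\pi-\vartheta(3,11/4)>\pi/2$. We have
$$M(3,11/4)\approx0.3096,\qquad M(3,z_*)\approx0.7982,\qquad M(3,4)=1 .$$
Thus for $p\in[0.49,1/2]$ there is a unique $z_1\in(z_*,4)$, continuous in $p$, with
$$M(3,z_1)-M(3,11/4)=p .$$
Set $r_5=z_1+1$, and define $z_2$ by $M(r_5,z_2)=1-p$. Since $M(r_5,r_5)<1/2$, we have $r_5<z_2<r_5+1$.

**The radii $r_5,r_6$.** For $r\ge r_5-1/2$,
$$Tu(r)=M(r,z_1)+1-M(r,z_2).$$
This function equals $p$ at $r_5$ and has positive derivative there. It increases strictly on $[r_5,z_2+1]$ to the value $1$. Hence $r_5$ is a boundary point of $\{Tu<p\}$, and we take $r_6\in(r_5,z_2+1)$ to be the point where $Tu=1-p$.

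**The radii $r_3,r_4$.** On $[2.5,3.25]$,
$$Tu(r)=M(r,2)+M(r,z_1)-M(r,11/4).$$
This function equals $p$ at $r=3$. Its derivative there is
$$\frac2\pi\big(\sin\vartheta(3,11/4)-\sin\vartheta(3,z_1)\big),$$
which is positive because $z_1>z_*$. Thus $3$ is a boundary point of $\{Tu<p\}$. For $p=1/2$, the same expression exceeds $1/2$ at some point of $(3,3.25)$. By continuity, it exceeds $1-p$ at that point for $p$ near $1/2$. This gives $r_4$.

**The radii $r_1,r_2$.** For $r\le2.25$, the disc lies in $B_{z_1}$. Hence $Tu(r)=N(r)+O(\delta)$, where
$$N(r)=M(r,b)-M(r,a)+M(r,2)-M(r,11/4)+1 .$$
At $p=1/2$, we have $b=1/\sqrt2$ and $a=2-b$, and the values are as follows.

| $r$ | $M(r,b)$ | $M(r,a)$ | $M(r,2)$ | $M(r,11/4)$ | $N(r)$ |
|---|---|---|---|---|---|
| $\sqrt2$ | 0.0594 | 0.3469 | 0.8136 | 1 | $>0.52$ |
| $1.7$ | 0.0002 | 0.1969 | 0.6357 | 1 | $<0.45$ |
| $2$ | 0 | 0.0700 | 0.4466 | 0.9137 | $<0.47$ |
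| $2.25$ | 0 | 0.0040 | 0.2982 | 0.7753 | $>0.51$ |

By continuity, for $p$ near $1/2$ and all small $\delta$,
$$Tu(\sqrt2)>p>Tu(1.7)\qquad\text{and}\qquad Tu(2)<1-p<Tu(2.25).$$
The first pair of inequalities gives $r_1$, and the second gives $r_2$. ∎
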